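# On Deterministic Acceleration with Bregman Projections Alone: The Optimal Asymptotic Constant for Hilbertian Norms Is π²/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-projection accelerated methods of Auslender, Teboulle, and Tseng use a Bregman projection but never the norm in which they are analyzed. After $N$ gradient evaluations, their error is at most $4LD/N^2$, where $L$ is the smoothness constant and $D$ is the initial Bregman distance to a solution. We ask how small the constant can be for a method that does not use the norm. When the norm comes from an inner product and the smooth term is smooth on the whole space, we attain $\pi^2/4$ for every strongly convex kernel, with one projection per iteration and no prescribed horizon. In high dimension, no deterministic method with black-box access to the kernel, and none to the norm, has a smaller asymptotic constant. The optimal constant with access to the norm is known to be 2, so projecting in the norm is worth exactly a factor $\pi^2/8$ in this setting.

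**Key words.** Accelerated proximal gradient method, Bregman function, oracle complexity, Hilbert's inequality.

## 1 Introduction

Let $\mathcal E$ be a real normed space with dual $\mathcal E^*$. We study the problem

$$\min_x\ f^P(x):=f(x)+P(x),\tag{1}$$

where $f:\mathcal E\to\mathbb R$ is convex and differentiable, and $P:\mathcal E\to(-\infty,\infty]$ is proper, lower semicontinuous, and convex. Fix a convex kernel $h$, differentiable on an open set containing $\operatorname{dom}P$, and write

$$
\begin{aligned}
\ell_f(x;y)&:=f(y)+\langle\nabla f(y),x-y\rangle+P(x),\\
\Delta_f(x;y)&:=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\\
D(x,y)&:=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.
\end{aligned}
$$

We assume that, for some $L>0$ and some continuous seminorm $\|\cdot\|$,

$$\Delta_f(x;y)\le\frac L2\|x-y\|^2\qquad\forall x,y\in\mathcal E,\tag{2}$$

$$D(x,y)\ge\frac12\|x-y\|^2\qquad\forall x,y\in\operatorname{dom}P.\tag{3}$$

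The seminorm is *Hilbertian* if its square is a quadratic form. It need not be the norm that $\mathcal E$ came with.

Accelerated methods for (1) are built from two kinds of subproblem. One is the *Bregman projection*

$$\mathop{\arg\min}_{x\in\operatorname{dom}P}\{\langle\xi,x\rangle+aP(x)+h(x)\},\qquad \xi\in\mathcal E^*,\ a\ge0,\tag{4}$$

which we assume to be solvable. The other is the *norm projection*

$$\mathop{\arg\min}_x\Big\{\ell_f(x;y)+\frac L2\|x-y\|^2\Big\}.\tag{5}$$

The methods of Nesterov [16] and of Lan, Lu, and Monteiro [12] use both. Auslender and Teboulle [1], extending [15], use only (4). Tseng [18] unified these methods and showed that (5) can be dropped from each without weakening the guarantee. After $N$ gradient evaluations from a starting point $z_0$, that guarantee has the form

$$f^P(x_N)-f^P(x^*)\le(C+o(1))\frac{L\,D(x^*,z_0)}{N^2},\tag{6}$$

with $C=4$, where $x^*$ solves (1). For general kernels and methods that use only (4), this is still the best published constant that we know of; see [19, Section 2] for a recent account.

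The norm projection does allow a smaller constant. For the Euclidean norm and $P\equiv0$, the optimized gradient method of Drori and Teboulle [7] and Kim and Fessler [10] attains $C=2$, and Drori [4] proved it optimal. Jang, Das Gupta, and Ryu [9] extended this to general $P$. Closest to our setting, Park, Park, and Ryu [17] obtained $C=2$ for $P\equiv0$, a Hilbertian norm, and a general kernel, by coupling (4) with (5). All of these methods take steps in the norm.

This reopens the comparison in [18] between one and two projections. *What is the smallest $C$ attainable with Bregman projections alone? Is the norm projection still redundant at the level of optimal constants?*

We answer both questions for Hilbertian norms. Under (2) and (3), a reweighting of Tseng's $\infty$-memory method attains $C=\pi^2/4\approx2.467$; see Corollary 1. In high dimension, no deterministic method that treats $h$ as a black box and has no access to the norm does better, even with many Bregman projections per gradient; see Proposition 2.

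Since the new method never uses the seminorm, it is enough that a Hilbertian one exists. This is so for least squares and logistic regression in *any* norm, for example in the 1-norm with the entropy kernel; see Corollary 1(b). Note that (2) is imposed on all of $\mathcal E$, as in [9, 10, 17], whereas [18] needs it only on $\operatorname{dom}P$.

## 2 Three basic inequalities

Let $\|g\|_*:=\sup_{\|x\|\le1}\langle g,x\rangle$, which may be infinite. The following facts will be used to prove Proposition 1. The first is standard, and the second is [18, Property 2] combined with (3).

**Property 1** *For all $x,y\in\mathcal E$,*
$$\Delta_f(x;y)\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|_*^2.$$

To see this, bound $f(x+u)$ above by (2) at $x$ and below by its linearization at $y$, and optimize over $u$.

**Property 2** *If $\psi$ is proper, lower semicontinuous, and convex with domain $\operatorname{dom}P$, and $z$ minimizes $\psi+h$, then*
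$$\psi(x)+h(x)\ge\psi(z)+h(z)+\frac12\|x-z\|^2\qquad\forall x\in\operatorname{dom}P.$$

Next, choose a square-summable sequence, and extend it to all integers, as follows:

$$1=\omega_1\ge\omega_2\ge\cdots\ge0,\qquad\omega_{1-r}:=-\omega_r\quad(r\ge1).\tag{7}$$

We call $M>0$ *admissible* for $\omega$ if

$$\sum_{i,j}\omega_{i-j}\langle a_i,b_j\rangle\le M\Big(\sum_i\|a_i\|_*^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}\tag{8}$$

for all finite sequences $b_j\in\mathcal E$ and $a_i\in\mathcal E^*$ with $\|a_i\|_*<\infty$.

**Property 3** *For any seminorm, $2\sum_{r\ge1}\omega_r$ is admissible if it is finite. For a Hilbertian seminorm, the same holds for*

$$\mathop{\rm ess\,sup}_{\varphi}\ \Big|2\sum_{r\ge1}\omega_r\sin((2r-1)\varphi)\Big|.\tag{9}$$

The first assertion follows from the Cauchy–Schwarz inequality along each diagonal. For the second, take an orthonormal basis of the span of the $b_j$, modulo vectors of seminorm zero. This reduces (8) to the scalar case. There it follows from Parseval's identity, since (9) is the supremum norm of the Fourier multiplier of $\omega$.

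Our main choice is

$$\omega_r=\frac1{2r-1},\qquad M=\frac\pi2.\tag{10}$$

The series in (9) is then a square wave of height $\pi/2$, and (8) is a classical form of Hilbert's inequality [8].

## 3 A one-projection method with constant π²/4

In this section we analyze a family of methods indexed by the sequence $\omega$.

**Algorithm 1** *Choose $\omega$ satisfying (7) and an admissible $M$. Let $x_0=z_0$ minimize $h$ over $\operatorname{dom}P$. For $k=1,2,\ldots$, compute*

$$y_k=\Big(1-\frac1k\Big)x_{k-1}+\frac1k\Big(\omega_kz_0+\sum_{j=1}^{k-1}(\omega_{k-j}-\omega_{k-j+1})z_j\Big),\tag{11}$$

$$\psi_k(x)=\sum_{i=1}^kc_{ki}\,\ell_f(x;y_i),\qquad c_{ki}:=2i-1+i\,\omega_{k+1-i}-(i-1)\,\omega_{k+2-i},\tag{12}$$

$$z_k\in\mathop{\arg\min}_x\{\psi_k(x)+M^2L\,h(x)\},\tag{13}$$

$$x_k=\Big(1-\frac2{k+1}\Big)x_{k-1}+\frac2{k+1}z_k.\tag{14}$$

For comparison, take Tseng's Algorithm 3 with one projection and the parameters in [18, Eq. (33)]. It has the same steps (13) and (14), with $c_{ki}=2i$ and $M=2$, and its query point puts weight $2/(k+1)$ on $z_{k-1}$.

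Algorithm 1 roughly halves that weight and, in exchange, gives recent gradients extra weight. The latter device comes from the gradient extrapolation method of Lan and Zhou [13]. Both corrections are then spread over the past according to $\omega$. Under (10),

$$\omega_r-\omega_{r+1}=\frac2{4r^2-1},\qquad c_{ki}=2i-1+\frac{2k+1}{4(k+1-i)^2-1}.$$

For $P\equiv0$, the algorithm belongs to the class of coupled first-order methods studied in [11].

**Note 1:** By (7), all $c_{ki}$ are positive, and $x_k,y_k$ are convex combinations of the $z_j$. Hence (13) has the form (4), and all iterates lie in $\operatorname{dom}P$. To start from any given $z_0\in\operatorname{dom}P$, replace $h$ by $D(\cdot,z_0)$.

**Note 2:** If $\omega_r=0$ for $r>s$, only $O(s)$ vectors need be stored. The choice $\omega=(1,0,0,\ldots)$ allows $M^2=4$ in any seminorm. For a Hilbertian seminorm, $\omega=(1,\frac16,0,\ldots)$ already allows $M^2=3$, since $2\sin\varphi+\frac13\sin3\varphi$ has maximum modulus $\sqrt3$. More generally, Fejér means of the square wave show that

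$$\omega_r=\frac{2s-2r+1}{(2s-1)(2r-1)}\quad(1\le r\le s)\qquad\text{allows}\qquad M=\frac\pi2\cdot\frac{2s}{2s-1}.$$

The proof in [18] bounds one iteration at a time. We instead keep all cross terms until the end and bound them together by (8).

**Proposition 1** *Assume (2) and (3), and let $\{(x_k,y_k,z_k)\}$ be generated by Algorithm 1. For any $N\ge1$ and $x\in\operatorname{dom}P$,*

$$N(N+1)\big(f^P(x_N)-f^P(x)\big)+\sum_{i=1}^N(2i-1)\Delta_f(x;y_i)+N\Delta_f(x;x_N)\le M^2L\big(h(x)-h(z_0)\big).\tag{15}$$

**Proof.** Within this proof, redefine $y_{N+1}:=x_N$ and $z_{N+1}:=x$. Put

$$g_i:=\nabla f(y_i),\qquad\Delta_i:=\Delta_f(x;y_i),\qquad\delta_i:=g_{i+1}-g_i,\qquad d_j:=z_{j+1}-z_j.$$

Unless indicated otherwise, $i$ is summed from $1$ to $N$, and $j$ from $0$ to $N$.

We first express the iterates through the increments. By (14), $k(k+1)x_k=\sum_{j=1}^k2jz_j$. Hence, by (11), the total weight of $z_0,\ldots,z_j$ in $i^2y_i$ is

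$$W_{ij}:=\begin{cases}j(j+1)+i\,\omega_{i-j}&\text{if }i>j,\\ i^2&\text{if }i\le j.\end{cases}$$

Summation by parts gives

$$i^2(x-y_i)=\sum_jW_{ij}d_j,\qquad N(N+1)(x-x_N)=\sum_jj(j+1)d_j.\tag{16}$$

Let $G_j:=\sum_{i=1}^jc_{ji}g_i$, with $G_0=0$. The coefficients in (12) telescope, so the total weight of $g_1,\ldots,g_i$ in $G_j$ is

$$V_{ij}:=\begin{cases}j(j+1)&\text{if }i>j,\\ i^2+i\,\omega_{j+1-i}&\text{if }i\le j.\end{cases}$$

Summation by parts and $\omega_{j+1-i}=-\omega_{i-j}$ yield

$$G_j=j(j+1)g_{N+1}-\sum_iV_{ij}\delta_i,\qquad W_{ij}-V_{ij}=i\,\omega_{i-j}.\tag{17}$$

Next we use the projections. Let $\psi_0$ be the indicator function of $\operatorname{dom}P$. For $j=0,\ldots,N$, Property 2 applied to $\psi_j/(M^2L)$ gives

$$\langle G_j,d_j\rangle+j(j+1)\big(P(z_{j+1})-P(z_j)\big)+M^2L\big(h(z_{j+1})-h(z_j)\big)\ge\frac{M^2L}2\|d_j\|^2.$$

The terms involving $P$ sum to $N(N+1)P(x)-\sum_j2jP(z_j)$. By convexity, this is at most $N(N+1)(P(x)-P(x_N))$. Therefore

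$$N(N+1)\big(P(x_N)-P(x)\big)\le M^2L\big(h(x)-h(z_0)\big)+\sum_j\langle G_j,d_j\rangle-\frac{M^2L}2\sum_j\|d_j\|^2.\tag{18}$$

For the smooth term, the definition of $\Delta_f$ and Property 1 give

$$\Delta_{i+1}-\Delta_i+\langle\delta_i,x-y_i\rangle=\Delta_f(y_i;y_{i+1})\ge\frac1{2L}\|\delta_i\|_*^2.$$

Multiplying by $i^2$, summing, and using (16), we obtain

$$\sum_i(2i-1)\Delta_i-N^2\Delta_{N+1}\le\sum_{i,j}W_{ij}\langle\delta_i,d_j\rangle-\frac1{2L}\sum_i\|i\delta_i\|_*^2.\tag{19}$$

Also, by the definition of $\Delta_{N+1}$ and (16),

$$N(N+1)\big(f(x_N)-f(x)+\Delta_{N+1}\big)=-\sum_jj(j+1)\langle g_{N+1},d_j\rangle.\tag{20}$$

Add (18), (19), and (20), and substitute (17). This shows that the left side of (15) exceeds its right side by at most

$$\sum_{i,j}\omega_{i-j}\langle i\delta_i,d_j\rangle-\frac1{2L}\sum_i\|i\delta_i\|_*^2-\frac{M^2L}2\sum_j\|d_j\|^2.$$

By (8) and the arithmetic–geometric mean inequality, this quantity is nonpositive. ■

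**Corollary 1** *Run the iteration (11)–(14) with the parameters (10).*

**(a)** *If (2) and (3) hold for some Hilbertian seminorm, then*

$$f^P(x_N)-f^P(x)\le\frac{\pi^2}4\cdot\frac{L\,(h(x)-h(z_0))}{N(N+1)}\qquad\forall x\in\operatorname{dom}P,\ N\ge1.\tag{21}$$

**(b)** *Suppose (3) holds for the norm of $\mathcal E$, which may be arbitrary. Let $f(x)=F(Ax)+\langle c,x\rangle$, where $c\in\mathcal E^*$, $A\ne0$ is a bounded linear map into a Hilbert space, and $F$ is convex with $L_F$-Lipschitz gradient. Then (21) holds with $L=L_F\|A\|^2$.*

**(c)** *In the setting of (a), suppose $f(x)=\max_{v\in V}\phi(x,v)$, where $V$ is convex, and $\phi$ is convex and differentiable in $x$ and concave in $v$. Let $v(y)$ be a maximizer at $y$, and let*

$$\bar v_N:=\frac1{N(N+1)}\Big(\sum_{i=1}^N(2i-1)v(y_i)+Nv(x_N)\Big).$$

*Then*

$$f^P(x_N)-\inf_x\{\phi(x,\bar v_N)+P(x)\}\le\frac{\pi^2L}{4N(N+1)}\sup_{x\in\operatorname{dom}P}\big(h(x)-h(z_0)\big).$$

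**Proof.** (a) Use Property 3, (15), and $\Delta_f\ge0$.

(b) The seminorm $x\mapsto\|Ax\|/\|A\|$ is Hilbertian and satisfies (2). It is dominated by the norm of $\mathcal E$, so it also satisfies (3).

(c) The function $f-\phi(\cdot,v(y))$ is nonnegative and vanishes at $y$, so $\nabla f(y)=\nabla_x\phi(y,v(y))$. Convexity in $x$ then gives $\Delta_f(x;y)\ge f(x)-\phi(x,v(y))$. Insert this in (15), use concavity in $v$, and take the supremum over $x$. ■

The gain over [18] is not merely a sharper analysis. Take $f(x)=4Lx/(N(N+1))$ on $\mathbb R$, the constraint $x\ge0$, and $h(x)=\frac12(x-1)^2$. The version of Tseng's method described above gives $z_j=1-j(j+1)/(N(N+1))$ and $x_N=\frac12+o(1)$. Its error is therefore $(4+o(1))LD(0,z_0)/N^2$.

## 4 A matching lower bound

In this section $\mathcal E=\mathbb R^n$, $P\equiv0$, and $z_0=0$. We identify $\mathcal E^*$ with $\mathbb R^n$ through the dot product and write $|\cdot|$ for the usual length. The norm in (2) and (3) will be a different one.

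An *$(N,S)$-method* is a deterministic procedure that returns a point after making, in any order,

- at most $N$ evaluations of $(f,\nabla f)$, and
- at most $S$ evaluations of $(h,\nabla h)$ or of the projection (4).

Its queries may be arbitrary vectors. It may know $L$ and $D(x^*,z_0)$, but it is not given the norm. These are the oracles of Dragomir, Taylor, d'Aspremont, and Bolte [3], without their linear span restriction. Algorithm 1 is such a method, as are the variants of Algorithms 1 and 3 in [18] that use neither (5) nor localization sets.

The hard instance uses a discrete Sobolev norm of order $\frac12$. Let $m:=N+1$, and define the $m\times m$ matrix $T$ by

$$T_{jl}:=\frac1{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\varphi}|\,e^{\mathrm i(j-l)\varphi}\,d\varphi=\frac4\pi\cdot\frac1{1-4(j-l)^2}.\tag{22}$$

Its diagonal entries equal $4/\pi$, and all its other entries are negative. For $x\in\mathbb R^m$, subscripts now denote coordinates, and we set $x_0=x_{m+1}=0$.

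**Lemma 1** *We have $0\preceq T\preceq2I$. Moreover, for all $\alpha,x\in\mathbb R^m$,*

$$\Big(\sum_{i=1}^m\alpha_i(x_i-x_{i+1})\Big)^2\le(\alpha^\top T\alpha)(x^\top Tx),\tag{23}$$

$$(x^\top Tx)^2\le|x|^2\sum_{i=0}^m(x_i-x_{i+1})^2.\tag{24}$$

**Proof.** Let $\hat x(\varphi):=\sum_jx_je^{\mathrm ij\varphi}$ and $\sigma(\varphi):=|1-e^{\mathrm i\varphi}|\in[0,2]$. Then $x^\top Tx$ is the mean of $\sigma|\hat x|^2$, which proves the first assertion.

The transform of the sequence $x_i-x_{i+1}$ has modulus $\sigma|\hat x|$. Thus (23) and (24) follow from Parseval's identity and the Cauchy–Schwarz inequality, applied to the products $(\sqrt\sigma|\hat\alpha|)(\sqrt\sigma|\hat x|)$ and $|\hat x|(\sigma|\hat x|)$, respectively. ■

Let $\mathcal E_k:=\{x\in\mathbb R^m\mid x_j=0\ \forall j>k\}$. We now construct a pair $(f,h)$ for which a gradient of $f$ reveals at most one new coordinate, while the kernel reveals none. Defining $f$ as the maximum of a concave quadratic over a simplex follows Drori [4] and Drori and Taylor [6]. Here the same quadratic is also used to build the kernel.

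**Lemma 2** *There are numbers $C_N=\pi^2/4+O(N^{-1/3})$ with the following property. For every $N\ge1$ and $L,R>0$, there exist a Hilbertian norm and differentiable convex functions $f,h$ on $\mathbb R^m$ such that:*

**(a)** *(2) and (3) hold on $\mathbb R^m$, and $h$ is minimized at $0$.*

**(b)** *For $0\le k\le N$, $\nabla f$ maps $\mathcal E_k$ into $\mathcal E_{k+1}$, while $\nabla h$ and the projection (4) map $\mathcal E_k$ into itself.*

**(c)** *$f$ has a minimizer $x^*$ with $D(x^*,0)=R$, and $f(x)-f(x^*)\ge C_NLR/N^2$ for all $x\in\mathcal E_N$.*

**Proof.** Replacing $f,h$ by $L\rho^2f(\cdot/\rho)$ and $\rho^2h(\cdot/\rho)$ shows that it suffices to treat $L=1$ and one value of $R$. Put

$$\varepsilon:=N^{-2/3},\qquad\tau:=\frac4\pi+\varepsilon,\qquad\|x\|^2:=x^\top Tx+\varepsilon|x|^2,\qquad w_i:=\frac1{i+1/\varepsilon}.$$

Then $\|x\|^2\le3|x|^2$, $w_i\le\varepsilon$, and $w_i-w_{i+1}=w_iw_{i+1}$. Define the matrix $B$ by

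$$(Bx)_i:=x_i-\frac{w_{i+1}}{w_i}x_{i+1}=(x_i-x_{i+1})+w_{i+1}x_{i+1}.$$

By (23), the Cauchy–Schwarz inequality, and telescoping,

$$\alpha^\top Bx\le(\alpha^\top T\alpha)^{1/2}(x^\top Tx)^{1/2}+\varepsilon|\alpha||x|\le\|\alpha\|\|x\|,\qquad\sum_{j=i}^mw_j(Bx)_j=w_ix_i.\tag{25}$$

For a positive vector $b$, define on the box $0\le u\le b$ the function

$$q_b(u):=\frac12\|u\|^2+\sum_{j<l}|T_{jl}|\,b_ju_l=\frac\tau2|u|^2+\sum_{j<l}|T_{jl}|\,(b_j-u_j)u_l.\tag{26}$$

The first expression shows that $q_b$ is 1-strongly convex for $\|\cdot\|$. In the second, every term is nonnegative. Hence $q_b\ge0=q_b(0)$ and $q_b(b)=\frac\tau2|b|^2$. Moreover, *truncating* $u$, that is, setting $u_{k+1},\ldots,u_m$ to zero, does not increase $q_b$.

*The objective.* Let $\mathcal A:=\{\alpha\mid1\ge\alpha_1/w_1\ge\cdots\ge\alpha_m/w_m\ge0\}$, and define

$$f(x):=\max_{\alpha\in\mathcal A}\Big\{\alpha^\top Bx-q_w(\alpha)-\frac\tau2\alpha_m\Big\}-w_1x_1.\tag{27}$$

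This function is convex, and the maximizer $\alpha(x)$ is unique. Put $g:=B^\top\alpha(x)-w_1e_1$, where $e_1$ is the first coordinate vector. Strong concavity in $\alpha$ and (25) give

$$0\le f(x')-f(x)-g^\top(x'-x)\le\max_\beta\Big\{\beta^\top B(x'-x)-\frac12\|\beta\|^2\Big\}\le\frac12\|x'-x\|^2.$$

So $\nabla f(x)=g$, and (2) holds.

If $x\in\mathcal E_k$, then $Bx\in\mathcal E_k$. Truncation after coordinate $k$ preserves $\mathcal A$ and does not decrease the expression maximized in (27). Hence $\alpha(x)\in\mathcal E_k$ and $\nabla f(x)\in\mathcal E_{k+1}$.

Take $\alpha=w$ in (27), and then $\alpha=(w_1,\ldots,w_{m-1},0)$. By (25),

$$f\ge f^*:=-\frac\tau2\big(|w|^2+w_m\big)\ \text{ on }\mathbb R^m,\qquad f\ge f^*+\frac\tau2w_m\ \text{ on }\mathcal E_N.\tag{28}$$

*The minimizer.* Let

$$\mu:=\frac\tau2(1+\varepsilon)+\sqrt\varepsilon+\varepsilon,\qquad x^*:=(\mu,\ldots,\mu).$$

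We claim that $\alpha(x^*)=w$, so that $f(x^*)=f^*$. The other vertices of the simplex $\mathcal A$ are $w-v$, where $v=(0,\ldots,0,w_i,\ldots,w_m)$ and $1\le i\le m$. By (25) and (26), the derivative of the maximized expression at $w$ in the direction $-v$ is

$$-\mu w_i+\frac\tau2\big(|v|^2+w_m\big)+\frac12\|v\|^2.\tag{29}$$

Since $w_j^2\le w_{j-1}-w_j$, we have

$$|v|^2+w_m\le w_i^2+w_i\le(1+\varepsilon)w_i\le2w_i.$$

The sequence $v$ jumps up by $w_i$ and then decreases to zero, so $\sum_{j=0}^m(v_j-v_{j+1})^2\le2w_i^2$. Thus (24) gives $v^\top Tv\le2w_i^{3/2}$, and hence $\|v\|^2\le2(\sqrt\varepsilon+\varepsilon)w_i$. It follows that (29) is nonpositive for every $i$. By concavity, the claim holds.

*The kernel.* Define

$$h(x):=(1+3\varepsilon)\min_{0\le u\le x^*}\Big\{q_{x^*}(u)+\frac1{2\varepsilon}|x-u|^2\Big\}.$$

This is a multiple of a Moreau envelope. It is therefore convex and differentiable, with $\nabla h(x)=(1+3\varepsilon)(x-u)/\varepsilon$, where $u$ is the minimizer. Also, $h\ge0=h(0)$.

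Let $u,u'$ be the minimizers for $x,x'$. The optimality condition for $u$ and the strong convexity of $q_{x^*}$ give

$$\frac{D(x',x)}{1+3\varepsilon}\ge\frac12\|u'-u\|^2+\frac1{2\varepsilon}|(x'-x)-(u'-u)|^2\ge\frac{\|x'-x\|^2}{2(1+3\varepsilon)}.$$

The last step uses $|\cdot|^2\ge\frac13\|\cdot\|^2$ and the triangle and Cauchy–Schwarz inequalities. This completes (a).

If $x\in\mathcal E_k$, truncation shows that $u\in\mathcal E_k$, so $\nabla h(x)\in\mathcal E_k$. For the projection (4), put $\xi':=\xi/(1+3\varepsilon)$. The projection equals $u-\varepsilon\xi'$, where $u$ minimizes $q_{x^*}(u)+u^\top\xi'$ over the box. By truncation again, it lies in $\mathcal E_k$ whenever $\xi$ does. This completes (b).

Finally, $0<D(x^*,0)=h(x^*)\le(1+3\varepsilon)\frac\tau2m\mu^2$. Together with (28), this proves (c) with

$$C_N:=\frac{N^2}{(1+3\varepsilon)\,\mu^2\,(N+1)(N+1+N^{2/3})}.$$

Since $\mu=2/\pi+O(N^{-1/3})$, we have $C_N=\pi^2/4+O(N^{-1/3})$. ■

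Lemma 2 already covers methods whose queries stay in the span of earlier answers. The resisting rotation argument of Nemirovski and Yudin [14] removes this restriction.

**Proposition 2** *Let $N\ge1$, $S\ge0$, $L,R>0$, and $n\ge2N+S+2$. For every $(N,S)$-method on $\mathbb R^n$, there exist $f$ and $h$ satisfying (2) and (3) for a Hilbertian norm, and a minimizer $x^*$ of $f$ with $D(x^*,0)=R$, such that the output $\hat x$ satisfies*

$$f(\hat x)-f(x^*)\ge C_N\frac{LR}{N^2}.$$

**Proof.** Take $f,h,x^*$ and the norm from Lemma 2. For an $n\times m$ matrix $U$ with orthonormal columns $u^1,\ldots,u^m$, define

$$f_U(x):=f(U^\top x),\qquad h_U(x):=h(U^\top x)+\frac12|x-UU^\top x|^2.$$

These satisfy (2) and (3) for the Hilbertian norm whose square is $\|U^\top x\|^2+|x-UU^\top x|^2$. The point $Ux^*$ minimizes $f_U$, and its Bregman distance from $0$ is $R$.

We may assume that the method makes exactly $N$ queries to $f$. When it submits the $k$th, choose a unit vector $u^k$ orthogonal to the earlier columns and to every vector submitted so far to any oracle, including the present one. When it stops, choose $u^{N+1}$ in the same way, orthogonal also to $\hat x$. Each choice involves at most $2N+S+1$ orthogonality conditions, so it is possible.

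If a query $x$ to the kernel is made after $k$ columns have been chosen, then $U^\top x\in\mathcal E_k$. The $k$th query to $f$ satisfies $U^\top x\in\mathcal E_{k-1}$. In either case, Lemma 2(b) shows that the answer depends only on $u^1,\ldots,u^k$. Hence each answer can be given when requested and is correct for the final $U$.

Since $U^\top\hat x\in\mathcal E_N$, Lemma 2(c) gives the result. ■

**Corollary 2** *Consider the solvable problems (1), in all finite dimensions, that satisfy (2) and (3) for some Hilbertian norm. Consider deterministic methods that are not given the norm, evaluate $(f,\nabla f)$ at most $N$ times, and access the kernel through a number of calls to $(h,\nabla h)$ and (4) that is bounded in terms of $N$. The least constant $C$ for which such methods can guarantee (6) is $\pi^2/4$.*

**Proof.** Combine Corollary 1(a), Note 1, and Proposition 2. ■

Thus additional Bregman projections, such as the one in [18, Eq. (35)], cannot lower the constant. Norm projections lower it to 2, by [9] and (3), and no further, by [4]. The ratio is $\pi^2/8$.

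## 5 Discussion and extensions

The three constants have a common source. In (23), the difference operator is split between the objective and the kernel. The resulting constant is $4/\lambda^2$, where $\lambda$ is the geometric mean of the diagonal entries of the two quadratic forms. The unweighted Euclidean norm assigns the whole difference to the objective, which gives $\lambda=\sqrt2$. Splitting it evenly gives $\lambda=4/\pi$, the mean of $|1-e^{\mathrm i\varphi}|$. This is the Schur multiplier norm of the difference matrix, by Bennett's formula for Toeplitz matrices [2]. The classical bound corresponds to $\lambda=1$.

Proposition 1 also applies to non-Hilbertian norms. For the $p$-norm with $1\le p\le2$, take $\omega=(1,t,0,\ldots)$ with $0<t\le\frac19$. The two bounds in Property 3 are $2(1+t)$ and $2(1-t)$. Riesz–Thorin interpolation for mixed norms shows that

$$M=2(1+t)^{2/p-1}(1-t)^{2-2/p}$$

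is admissible. For small $t$, this gives $M^2<4$ whenever $p>4/3$.

We have not determined the optimal constant over all norms. It is at least $\pi^2/4$ by Proposition 2, so the constant 2 is unattainable there with Bregman projections alone. Our upper bound also does not cover the entropy-smoothed matrix game of [18, Section 6] with its 1-norm Lipschitz constant.

The kernel in Proposition 2 is chosen adversarially, so a particular kernel may allow a smaller constant. The proposition also says nothing about randomized methods. Finally, Property 1 can fail when (2) holds only on $\operatorname{dom}P$ [5], so our upper bound proof does not extend to that case, although the iterates are feasible.

Do the same weights give the optimal linear rate when $f$ is strongly convex relative to $h$? Can they be combined with backtracking on $L$, given that (8) couples all the iterations?
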